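# The Optimal Runtime of Reproducible One-Pass Parallel SGD: A Finite-Variance Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $k$ workers that search for an $\varepsilon$-stationary point of a smooth non-convex function, in unrestricted dimension. Each observation is used at most once. Processing times are iid, bounded away from zero and integrable. An algorithm is called reproducible if, whatever answers its requests receive, its output does not depend on these times.

For small $\varepsilon$ and every such law of the times, we determine the best expected runtime of a reproducible algorithm up to universal constants. Let $B=\lceil\sigma^2/\varepsilon\rceil$, where $\sigma^2$ bounds the gradient variance. If only the objective is smooth, each descent step costs the evenly shared work plus the expected *maximum* of $B$ processing times, and no pipeline avoids this. If the stochastic gradients are Lipschitz in mean square, and an observation can be evaluated at four points, the maximum is replaced by the *root mean square*. This is attained by a pipeline that uses all depths at once. Reproducibility therefore costs a bounded factor if and only if the times are bounded in the first case, and if and only if they have finite variance in the second.

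## 1 Introduction

A parallel stochastic gradient method can avoid slow workers by using whichever gradients arrive first. Its result then changes from one run to the next. Benomar [1] asks for fast methods without this defect, in a setting where the observations are so large that they are read in order and each is handled by a single worker.

A barrier after each step gives reproducibility but leaves workers idle. In [1] these idles are reduced by a pipeline of depth $h$. The convergence bound of that pipeline loses a factor of order $h^2$, and its runtime is not determined. Once data loading is dealt with, the randomness of the execution times is identified there as the remaining obstacle to an ideal speed-up.

We determine how much this obstacle must cost. Let $\tau_1,\tau_2,\dots$ be the processing times and $\bar\tau$ their mean. Let $L$ be the smoothness constant and $\Delta$ the initial gap. For small $\varepsilon$, the optimal expected runtime is $L\Delta/\varepsilon$ times the following quantity.

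| Assumption | Reproducible algorithms | All algorithms |
|---|---|---|
| Smooth objective | $\bar\tau B/k+\mathbb E\max_{n\le B}\tau_n$ | $B/k+1$ |
| Gradients Lipschitz in mean square | $\bar\tau\sqrt B/k+\mathbb E\big(\frac1B\sum_{n\le B}\tau_n^2\big)^{1/2}$ | $\sqrt B/k+1$ |

The middle column is exact up to universal constants. The last column is exact up to constants depending on the law of the times.

The lower bounds do not assume linear updates or a fixed dependency graph. They do assume that no observation is sent twice, that the dimension may be very high, and that reproducibility relies on no property of the answers (Definition 1).

## 2 Related Work

The algorithms of [1] are variants of Parallel Restarted SGD (PR-SGD) [2]. Sharper analyses of delayed gradients replace the factor $h^2$ by an additive term of order $h/T$ after $T$ steps [3].

Dropping slow workers is studied in [4, 5], and optimal runtimes for workers of fixed speeds are given in [6]. Begunov and Tyurin [7] show that synchronous methods are optimal up to a logarithm in several regimes, including some with sub-exponential times. Tovmasyan, Maranjyan and Richtárik [8] study variance reduction with unequal workers. None of the lower bounds in these works uses reproducibility, and we know of no published runtime lower bound that does.

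Other notions of reproducibility concern inexact oracles [9] or resampled data [10]. In parallel programming, a deterministic output is distinguished from a deterministic computation [11]. Lemma 9 shows that, on our hard problems, the first forces part of the second.

Several ingredients are borrowed:

- Our estimator builds on recursive and nested variance reduction [12, 13], and we use the descent inequality of [14]. What we add is delay and extrapolation, controlled by a square-function estimate of Littlewood–Paley type.
- Lemma 3 adapts Graham's list-scheduling argument [15].
- The hard problem is a multi-scale version of the hidden chains of [16, 17].
- That noisy copies of a source yield little common information goes back to [18, 19]. Brascamp–Lieb inequalities were used for this purpose in [20].

A change of behaviour at tail index 2 is also known in last-passage percolation [21].

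## 3 Formal Problem

### 3.1 Setting

**The optimization problem.** The observations $a_1,a_2,\dots$ are iid with law $\zeta$. The objective is $F(\theta)=\mathbb E f(a;\theta)$ on $\mathbb R^d$, with $\nabla F=\mathbb E\nabla f(a;\cdot)$ and $F(0)-\inf F\le\Delta$.

**Assumptions on the objective function.** For all $\theta,\theta'$, consider

$$\|\nabla F(\theta)-\nabla F(\theta')\|\le L\|\theta-\theta'\|,\tag{A1}$$
$$\mathbb E\|\nabla f(a;\theta)-\nabla f(a;\theta')\|^2\le L^2\|\theta-\theta'\|^2,\tag{A1'}$$
$$\mathbb E\|\nabla f(a;\theta)-\nabla F(\theta)\|^2\le\sigma^2.\tag{A2}$$

The class $\mathcal C$ contains the problems of any dimension that satisfy (A1) and (A2). The subclass $\mathcal C'$ contains those that satisfy (A1') and (A2). We do not assume bounded gradients.

**The data.** A *request* consists of an index $n$ and a list of at most $K$ points. Its answer is the list of gradients of $f(a_n;\cdot)$ at these points. Each index may be used at most once. The integer $K$ is arbitrary but does not depend on the dimension. For the class $\mathcal C'$ we take $K\ge4$.

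**The workers.** A core sends requests to free workers. Request $n$ occupies its worker for a duration $\tau_n$. The durations are iid and independent of the data and of the algorithm's random seed. They satisfy $\tau_n\ge\alpha$ for some $\alpha>0$ and have finite mean $\bar\tau$.

The core's decisions are arbitrary measurable functions of the seed, the current time, and the answers received with their arrival times. It may stop while requests are pending. Its own computations and communications take no time, and any loading time is counted in $\tau_n$.

### 3.2 Reproducible Algorithms

**Definition 1.** A *table* assigns an answer to every possible request. An algorithm is *reproducible* if, for every table and seed, all its terminating runs return the same point, whatever the durations.

This is the definition of [1] with the table as input, and the algorithms of [1] satisfy it. For $K=1$ it is equivalent to reproducibility on all data sets of differentiable losses, because finitely many gradients can be interpolated. For $K>1$ it is formally stronger, since a table may give different values to a point that occurs in two different requests.

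**Example 2.** Send three requests, and return the majority sign of their first coordinates as soon as two signs agree. This algorithm is reproducible, although the answers it uses vary between runs. A lower bound therefore cannot take a fixed dependency graph for granted.

### 3.3 Benchmarks and Performance Indicators

Consider the algorithms whose output $\hat\theta$ satisfies $\mathbb E\|\nabla F(\hat\theta)\|^2\le\varepsilon$ on every problem of a class. Let $\mathcal T_{\rm all}$ be the infimum of their worst-case expected runtimes. Let $\mathcal T_{\rm rep}$ be the same infimum over reproducible algorithms.

The letters $c,C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants. Throughout, we assume

$$\varepsilon\le c\min\{\sigma^2,(L\Delta/\sigma)^2\}\tag{1}$$

for a sufficiently small $c$. We write

$$B=\lceil\sigma^2/\varepsilon\rceil,\qquad \mathrm{Max}(b)=\mathbb E\max_{n\le b}\tau_n,\qquad \mathrm{Rms}(b)=\mathbb E\Big(\frac1b\sum_{n\le b}\tau_n^2\Big)^{1/2}.$$

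Both $\mathrm{Max}(b)$ and $\sqrt b\,\mathrm{Rms}(b)$ are nondecreasing and subadditive. Changing $b$ by a constant factor thus changes Max and Rms by at most a constant factor.

## 4 First Solutions

Our algorithms set $\theta_t=0$ for $t\le0$ and compute

$$\theta_t=\theta_{t-1}-\frac{v_t}{2L},\qquad t=1,\dots,T.\tag{2}$$

They return $\theta_{t-1}$ for a uniform $t$ drawn from the seed.

The vectors $v_t$ are built from *batches* of requests whose indices are fixed in advance. A batch $\beta$ has a release step $s$ and a due step $t>s$, and its *depth* is $h_\beta=t-s$. Its requests join a first-in first-out queue once $\theta_s$ is known, and a free worker always takes the first request in the queue. The core computes $\theta_t$ once it has $\theta_{t-1}$ and all the batches due at $t$.

Such an algorithm is reproducible. If the observations are numbered in order of release, every worker reads them in increasing order, as required in [1].

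**Lemma 3.** *Let $H\ge0$ and suppose all release steps are at least $-H$. Let $\tau_\beta$ be the longest duration in batch $\beta$. For every $\kappa\ge0$, the runtime is at most*

$$\frac1k\sum_n\tau_n+\kappa(T+H)+\sum_\beta(\tau_\beta-\kappa h_\beta)_+,$$

*where the first sum is over the requests of all batches.*

*Proof.* The first term bounds the time during which all workers are busy. Let $I_t$ be the amount of time, before $\theta_t$ is computed, during which some worker is free. We set $I_t=0$ for $t\le0$. While a worker is free, every released and unanswered request is being processed. Hence

$$I_t\le\max\Big\{I_{t-1},\ \max_{\beta\text{ due at }t}(I_{t-h_\beta}+\tau_\beta)\Big\}.$$

By induction, $I_t\le\kappa(t+H)+\sum_{\beta\text{ due by }t}(\tau_\beta-\kappa h_\beta)_+$ for all $t\ge-H$. □

**Proposition 4.** $\displaystyle\mathcal T_{\rm rep}(\mathcal C)\le C\frac{L\Delta}{\varepsilon}\Big(\frac{\bar\tau B}k+\mathrm{Max}(B)\Big).$

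*Proof.* Let $v_t$ be the average of $2B$ fresh gradients at $\theta_{t-1}$, and take $T=\lceil8L\Delta/\varepsilon\rceil$. Lemma 16 bounds $\mathbb E\|\nabla F(\hat\theta)\|^2$ by $4L\Delta/T+\sigma^2/(2B)\le\varepsilon$. Apply Lemma 3 with $\kappa=0$. □

## 5 Pipelining at All Depths

### 5.1 The Algorithm

A large batch is likely to contain a slow request, so it should be released long before it is due. We extrapolate its stale gradients to the current step. Smaller and more recent batches then correct the extrapolation.

Let $H\le T$ be a power of two, and let $h$ range over $1,2,4,\dots,H$. For a sequence $G$, define

$$P_hG(t)=G(s)+\frac{t-1-s}{h}\big(G(s)-G(s-h)\big),\qquad s=h(\lfloor t/h\rfloor-1).$$

The coefficient $(t-1-s)/h$ lies in $[0,2)$, and $P_1G(t)=G(t-1)$. Put $Q_h=P_h-P_{2h}$ for $h<H$, and $Q_H=P_H$. Then

$$G(t-1)=\sum_hQ_hG(t).\tag{3}$$

The term $Q_hG(t)$ uses at most four values of $G$. Their positions are at most $s$ and depend only on $\lfloor t/h\rfloor$.

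> **Algorithm 1: Multi-depth pipeline.**
>
> 1. For each $h$ and each value $l$ of $\lfloor t/h\rfloor$ with $1\le t\le T$, reserve a batch $(h,l)$ of $1100h^2$ observations.
> 2. Release this batch at step $(l-1)h$, with the iterates used by $Q_h$ as its points. It is due at step $\max\{lh,1\}$.
> 3. With $G_n(s)=\nabla f(a_n;\theta_s)$, perform (2) using
> $$v_t=\sum_h\frac1{1100h^2}\sum_{n\in(h,\lfloor t/h\rfloor)}Q_hG_n(t).$$

### 5.2 Convergence Analysis

**Theorem 5.** *Under (A1') and (A2), Algorithm 1 satisfies*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(\theta_{t-1})\|^2\le\frac{4L\Delta}T+\frac{\sigma^2}{H^2}.$$

*Proof.* View $G(s)=\nabla f(\cdot;\theta_s)$ as an element of $L^2(\zeta;\mathbb R^d)$, and keep it constant for $s\ge T$. By (A1'), $\|G(s)-G(s-1)\|\le L\|\theta_s-\theta_{s-1}\|$.

By (3), $v_t-\nabla F(\theta_{t-1})$ is the sum of the sampling errors of the batches used at step $t$. The points of a batch depend only on batches that are due strictly earlier. Ordered by due step, these errors are therefore martingale differences, and

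$$\mathbb E\|v_t-\nabla F(\theta_{t-1})\|^2\le\sum_{h<H}\frac{\mathbb E\|Q_hG(t)\|^2}{1100h^2}+\frac{25\sigma^2}{1100H^2}.\tag{4}$$

For the last term we used that the absolute values of the coefficients of $P_H$ sum to at most 5.

Let $E_h(s)=G(s)-2G(s-h)+G(s-2h)$. Fix $h<H$ and $t$. Let $s$ be as in $P_hG(t)$, and let $w\in[0,2)$ be the coefficient in $P_{2h}G(t)$. Expanding the definitions gives

$$Q_hG(t)=\begin{cases}2wE_h(s)+wE_h(s-h)&\text{if }\lfloor t/h\rfloor\text{ is even},\\(2w-1)E_h(s)+2wE_h(s-h)+wE_h(s-2h)&\text{if it is odd}.\end{cases}$$

So $\|Q_hG(t)\|^2\le29\sum_{i=0}^2\|E_h(s-ih)\|^2$. Each second difference occurs for at most $3h$ values of $t$. Lemma 17 then gives

$$\sum_t\sum_{h<H}\frac{\|Q_hG(t)\|^2}{1100h^2}\le\frac{87}{1100}\sum_h\sum_{s\in h\mathbb Z}\frac{\|E_h(s)\|^2}h\le2L^2\sum_t\|\theta_t-\theta_{t-1}\|^2.$$

We conclude by inserting this bound and (4) in Lemma 16. □

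**Remark 6.** A constant fraction of the observations has depth $H$, yet the term $L\Delta/T$ does not depend on $H$. Extrapolation turns first differences into second differences, and this avoids a loss proportional to the number of depths.

### 5.3 Estimating the Execution Time

**Proposition 7.** $\displaystyle\mathcal T_{\rm rep}(\mathcal C')\le C\frac{L\Delta}\varepsilon\Big(\frac{\bar\tau\sqrt B}k+\mathrm{Rms}(B)\Big).$

*Proof.* Take $T=\lceil8L\Delta/\varepsilon\rceil$, and let $H$ be the least power of two with $H^2\ge2B$. Then $H\le T$ by (1), and Theorem 5 gives accuracy $\varepsilon$.

There are at most $2T/h$ batches $(h,l)$. Each has depth at least $h$, and together they hold at most $CTh$ requests. By Lemma 3, the expected runtime is at most

$$\frac{CTH\bar\tau}k+2\kappa T+CT\,\mathbb E\sum_hh(\tau-\kappa h)_+.$$

The last sum is at most $2\tau\min\{H,\tau/\kappa\}$. For $\kappa=\mathrm{Rms}(H^2)$, its expectation is at most $4\kappa$ by Lemma 18. □

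## 6 Idles That Cannot Be Eliminated

### 6.1 A Hard Problem

The problem depends on an integer $T$ and on finitely many *scales* $j$. Scale $j$ has a length $h_j$ dividing $T$, an integer width $M_j\ge1$ and a weight $e_j>0$, with $\sum_je_j=1$. The *tile* $(j,l)$ is the set of integers in $(lh_j,(l+1)h_j]$.

There are three kinds of *nodes* $\nu$, each with parameters $M_\nu,\omega_\nu,\ell_\nu$. The last column of the table uses the signals $q_\nu$ defined below, with $q_t=1$ for $t\le0$.

| Node | $M_\nu$ | $\omega_\nu$ | $\ell_\nu$ | Input |
|---|---|---|---|---|
| clock $t$, $1\le t\le T$ | $1$ | $1$ | $1$ | $\frac12q_{t-1}+\frac12\sum_je_jq_{\beta_j(t)}$ |
| relay $(j,l)$, $0\le l<T/h_j$ | $1$ | $h_je_j$ | $h_j\sqrt{e_j}$ | mean of $q_t$ over tile $(j,l-1)$ |
| block $(j,l)$, $0\le l<T/h_j$ | $M_j$ | $h_je_j$ | $h_j\sqrt{e_j}$ | signal of relay $(j,l)$ |

Here $\beta_j(t)$ is the block of scale $j$ whose tile contains $t$. Let $A_{\nu\nu'}\ge0$ be the coefficient of $q_{\nu'}$ in the input of $\nu$. We read from the table that

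$$\sum_\nu\omega_\nu=3T,\qquad\omega_\nu\le\ell_\nu^2,\qquad\sum_{\nu'}A_{\nu\nu'}\le1,\qquad\sum_\nu\omega_\nu A_{\nu\nu'}\le2\omega_{\nu'}.\tag{5}$$

We use three auxiliary functions.

- $\Psi$ is smooth and nondecreasing, equal to 0 on $(-\infty,3/4]$ and to 1 on $[7/8,\infty)$.
- $\varphi(x)=1/(1+e^{-3x})$. It satisfies $\varphi(1/6)\le5/8$ and $\varphi(1)\ge15/16$. We put $\eta=\varphi'(1)/8$.
- $\rho(\xi)=\big(1-\Psi(\|\xi\|^2/(2R^2))\big)\xi$ on $\mathbb R^D$, where $R\ge1$ is chosen below. It is the identity on the ball of radius $R$, and $\|\rho\|\le2R$. Its first two derivatives are bounded independently of $R$ and $D$.

Node $\nu$ owns $M_\nu$ *slots*. The parameter $\theta$ has one component $\theta^i\in\mathbb R^D$ for each slot $i$, and we put $\xi_i=\sqrt{M_\nu}\,\theta^i/\ell_\nu$. Given vectors $y_i$ of norm at most 2, define

$$\varphi_i=\varphi(\langle y_i,\rho(\xi_i)\rangle),\qquad s_\nu=\frac1{M_\nu}\sum_{i\in\nu}\varphi_i,\qquad q_\nu=\Psi(s_\nu),\qquad g_\nu=\Psi(\text{input of }\nu),$$

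$$\Phi(\theta;y)=\sum_\nu\omega_\nu\Big(-g_\nu s_\nu+\frac\eta{2M_\nu}\sum_{i\in\nu}\|\xi_i\|^2\Big).$$

By (5) and the monotonicity of $\Psi$, for $i\in\nu$ we have

$$\nabla_{\theta^i}\Phi=\frac{\omega_\nu}{\ell_\nu\sqrt{M_\nu}}\Big[\eta\xi_i-\Lambda_\nu\,\varphi'(\langle y_i,\rho(\xi_i)\rangle)\,\rho'(\xi_i)^\top y_i\Big],\qquad g_\nu\le\Lambda_\nu\le C,\tag{6}$$

where $\Lambda_\nu=\omega_\nu^{-1}\partial_{s_\nu}\sum_{\nu'}\omega_{\nu'}g_{\nu'}s_{\nu'}$. The second term in the bracket is bounded independently of $R$. We fix a universal $R$ so large that the bracket has norm at least 1 whenever $\|\xi_i\|\ge R$.

The problem hides vectors $u_i\in\mathbb R^D$. We call $u$ *good* if $1/2\le\|u_i\|\le2$ for all $i$. An observation consists of the following independent variables:

- for each slot, $y_i=u_i+\chi z_i$, where $z_i\sim\mathcal N(0,I_D/D)$ and $\chi=c/\sqrt T$ for a small $c$;
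- for each block $\beta$, a uniformly chosen slot $\iota_\beta$ of $\beta$.

Let $\bar y_i$ be the projection of $y_i$ on the ball of radius 2. With all quantities computed from $\bar y$, the loss is

$$f(a;\theta)=\Phi(\theta;\bar y)-\sum_{\text{blocks }\beta}\omega_\beta\pi_\beta(\varphi_{\iota_\beta}-s_\beta),\qquad\pi_{(j,l)}=g_{(j,l)}\Big(1-\Psi\Big(\sum_{l'\ge l+2}g_{(j,l')}\Big)\Big).\tag{7}$$

In the formula for $\pi$, the subscripts denote blocks. The sum over blocks is centered given $y$, so $F=\mathbb E\Phi(\cdot;\bar y)$.

**Lemma 8.** *For good $u$ and large $D$, the following hold.*

1. *$F(0)-\inf F\le3T$, and (A1) holds with $L=C$.*
2. *(A2) holds with $\sigma^2=C\sum_je_jM_j$, and (A1') holds with $L=C\max\{1,\max_j\sqrt{M_j}/h_j\}$.*
3. *If $\|\nabla F(\theta)\|<\eta/32$, then $\langle u_i,\rho(\xi_i)\rangle>1/6$ for the slot $i$ of clock $T$.*

*Proof.* **1.** We have $\Phi(0;y)\le0$ and $\Phi\ge-3T$. Take a direction $w$ with components $w^\nu$, and put $x_\nu=\|w^\nu\|/\ell_\nu$. The first two derivatives of $s_\nu$ along $w$ are bounded by $Cx_\nu$ and $Cx_\nu^2$. The second derivative of $g_\nu s_\nu$ is then bounded by $C(x_\nu^2+\sum_{\nu'}A_{\nu\nu'}x_{\nu'}^2)$. By (5), that of $\Phi$ is bounded by $C\sum_\nu\omega_\nu x_\nu^2\le C\|w\|^2$.

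**2.** Replacing $u$ by $\bar y$ changes each bracket in (6) by at most $C\chi\max_i\|z_i\|$. Also $\sum_\nu\omega_\nu^2/\ell_\nu^2\le3T$. For large $D$ and small $c$, this gives

$$\mathbb E\|\nabla\Phi(\theta;\bar y)-\nabla\Phi(\theta;u)\|^2\le(\eta/32)^2.\tag{8}$$

It remains to treat the sum over blocks in (7). Different scales involve disjoint variables, so we fix $j$ and first take $\omega=\ell=1$.

A term with $\sum_{l'\ge l+2}g_{(j,l')}\ge1$ vanishes near $\theta$. The other indices $l$ form a final segment, on which $\sum_lg_{(j,l)}\le3$. Each $g_{(j,l)}$ is a nonnegative function of its own relay with bounded Hessian, so $\|\nabla g_{(j,l)}\|^2\le Cg_{(j,l)}$. The Cauchy–Schwarz inequality and the product rule give

$$\sum_l\pi_{(j,l)}\le3,\qquad\sum_l|\langle\nabla\pi_{(j,l)},w\rangle|\le C\|w\|,\qquad\sum_l|\langle w',\nabla^2\pi_{(j,l)}w\rangle|\le C\|w\|\|w'\|.$$

The factor $\psi=\varphi_{\iota_\beta}-s_\beta$ satisfies

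$$|\psi|\le1,\qquad\|\nabla\psi\|\le C\sqrt{M_j},\qquad\mathbb E_\iota\|\nabla^2\psi\,w\|^2\le CM_j\|w\|^2.$$

Hence the sum for scale $j$ has gradient at most $C\sqrt{M_j}$, and its Hessian applied to $w$ has $L^2$ norm at most $C\sqrt{M_j}\|w\|$.

Restoring $\omega$ and $\ell$ multiplies these two bounds by $\omega/\ell=\sqrt{e_j}$ and $\omega/\ell^2=1/h_j$ respectively. The first, with (8), gives (A2). The second, integrated along segments and combined with part 1, gives (A1').

**3.** Take $y=u$. Call a node *unfinished* if $g_\nu=1$ and $q_\nu<1$. Such a node has $s_\nu<7/8$, so at least $M_\nu/15$ of its slots satisfy $x:=\langle u_i,\rho(\xi_i)\rangle\le1$.

For each of these slots, the bracket in (6) has norm at least $\eta/2$. This is clear if $\|\xi_i\|\ge R$. Otherwise, its inner product with $u_i$ is $\eta x-\Lambda_\nu\varphi'(x)\|u_i\|^2$, which is at most $-\eta$ both for $x<-1$ and for $|x|\le1$. An unfinished node therefore contributes at least $\eta^2\omega_\nu^2/(60\ell_\nu^2)$ to $\|\nabla\Phi\|^2$.

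Suppose $q_T<1$, and let $t$ be the first clock with $q_t<1$. If $\sum_je_jq_{\beta_j(t)}\ge3/4$, clock $t$ is unfinished. Otherwise, scales of total weight at least $1/4$ have $q_{\beta_j(t)}<1$. The relays of these blocks have input 1, so for each such scale the relay or the block is unfinished.

In both cases $\|\nabla\Phi(\theta;u)\|\ge\eta/16$, and (8) gives $\|\nabla F(\theta)\|\ge\eta/32$. A smaller gradient thus forces $q_T=1$, hence $s_T>3/4>\varphi(1/6)$. □

### 6.2 What Different Runs Have in Common

Round the coordinates of $\rho(\xi_i)$ toward zero on a fixed grid, with Euclidean error at most $1/36$, and call the result $[\xi_i]$. At a point $\theta$ we use the following terms.

- Slot $i$ is *active* if $|\langle u_i,[\xi_i]\rangle|>1/18$.
- A node is *on* if at least a third of its slots are active.
- A node is *open* if its input exceeds $3/4$ when each signal is replaced by the indicator that its node is on. Clocks $t\le0$ count as on.
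- Block $(j,l)$ is *masked* if it is open and not on, and no block $(j,l')$ with $l'\ge l+2$ is open.

An evaluation at $\theta$ *reveals* all slots of the nodes that are on or open, except that in a masked block $\beta$ it reveals only $\iota_\beta$.

To justify this word, suppose $u$ is good and $\|z_i\|\le2$ for all $i$. We may assume $4R\chi\le1/18$. An inactive slot then has $\langle\bar y_i,\rho(\xi_i)\rangle\le1/6$, so a node that is not on has $s_\nu<\frac13+\frac23\cdot\frac58=\frac34$. Its signal vanishes near $\theta$, and so does $g_\nu$ for every node that is not open. For a masked block, $\pi_\beta=g_\beta$ near $\theta$, and $s_\beta$ cancels in (7). Therefore:

> (R) The gradient $\nabla f(a;\theta)$ is a fixed function of $\theta$, the set of nodes that are on, the variables $\iota_\beta$, and the vectors $y_i$ of the revealed slots.

**A random table.** Draw the $u_i$ independently from $\mathcal N(0,I_D/D)$. The *label* of a request consists of its index and the vectors $[\xi_i]$ of each of its points. There are countably many labels. Given $u$, draw an independent observation for each label, and use it to answer every request with that label.

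A run uses each index at most once, so it never meets the same label twice. Given $u$, a single run on this table thus has exactly the law of a run on iid data.

**The common order.** Perform $m$ runs of a reproducible algorithm with this table, the same seed and independent durations. Cut them at a deadline $t^*$. Each sends at most $N=k\lceil1+t^*/\alpha\rceil$ requests.

Let $I$ be a nonempty set of runs that stop by the deadline. Let $V_I$ consist of the labels sent in all these runs, together with their common output. Write $v'\prec_Iv$ if, in every run of $I$, the answer to $v'$ is received before $v$ is sent or returned. This is a strict partial order, and we call $v'$ a *predecessor* of $v$. A property holds *at* $v$ if it holds at one of the points of $v$.

**Lemma 9.** *Fix $m$, $t^*$ and $\delta>0$. For large $D$, with probability at least $1-\delta$, $u$ is good and the following holds for every $I$. If a slot is active at $v\in V_I$, then a predecessor of $v$ reveals it.*

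*Proof.* Condition on the seed and the durations. Execute the runs one after another, and number the distinct labels in order of first appearance. Their variables $(z,\iota)$, padded with fresh copies up to $mN$, are iid and independent of $u$. With probability tending to 1 as $D\to\infty$, $u$ is good and all these $z_i$ have norm at most 2. On that event (R) applies to every answer.

A *pattern* specifies:

- for each request of each run, its label number, its variables $\iota_\beta$, and the nodes that are on at each of its points;
- a set $I$ and a slot $i$;
- for each $r\in I$, one point of a request of run $r$, or its output, and the set of requests answered before it.

Requests and points are named by their ranks, so the number of patterns does not depend on $D$.

Fix a pattern. For $r\in I$, let $S_r$ be the set of label numbers that, according to the pattern, reveal $i$ and are answered before the chosen point. Replay run $r$ up to that point, computing each answer through (R) from the data of the pattern. Let $X_r$ be the vector $[\xi_i]$ of the point obtained, or 0 if the order of events contradicts the pattern.

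Then $X_r$ is a function of the copies of $y_i$ numbered by $S_r$ and of variables belonging to other slots. When the pattern describes the actual runs, $X_r$ is the actual value of $[\xi_i]$.

A violation of the statement thus gives a pattern for which $\bigcap_{r\in I}S_r=\emptyset$, all the $X_r$ are equal, and $|\langle u_i,X_r\rangle|>1/18$. Condition on the other slots and apply Lemma 19. The probability of this event tends to 0 as $D\to\infty$, uniformly in the algorithm, the seed and the durations. A union bound over the patterns concludes. □

**Definition 10.** A finite partial order with integer *levels* in $[0,T]$ is *layered* if it has a greatest element, of level $T$, and every element of level $t\ge1$ satisfies two conditions:

1. It has a predecessor of level $t-1$.
2. For each $j$ in some set of scales of total weight at least $1/2$, it has at least $M_j/3$ predecessors with levels in $(t-2h_j,t)$.

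**Lemma 11.** *Suppose the conclusion of Lemma 9 holds and the output has $\|\nabla F\|<\eta/32$. Then the output and its predecessors in $V_I$ form a layered order.*

*Proof.* Define the level of $v$ as the largest $t\ge0$ such that clock $t$ is on at $v$ or at a predecessor of $v$. Levels are nondecreasing along the order. The output has level $T$ by Lemma 8.

We use two facts.

(a) *If a node $\nu$ is on at $v$, then at least $M_\nu/3$ of its slots are revealed by predecessors of $v$ at which $\nu$ is open and not on.* To see this, apply Lemma 9 to a minimal $v'\preceq v$ at which $\nu$ is on.

(b) *If block $(j,l)$ is open at $v$, then the level of $v$ exceeds $(l-1)h_j$.* Indeed, its relay is on at $v$. By (a), the relay is open at a predecessor, where a clock of tile $(j,l-1)$ must be on.

Let $v$ have level $t\ge1$, and take a minimal $v'\preceq v$ of level $t$. Clock $t$ is on at $v'$, so by (a) it is open at some $v''\prec v'$. There, clock $t-1$ is on, and so are the blocks $\beta_j(t)$ for scales of total weight greater than $1/2$. By minimality of $v'$, the level of $v''$ is $t-1$. This proves condition 1.

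Let $\beta_j(t)=(j,l)$ be one of these blocks, and apply (a) to it at $v''$. The predecessors obtained have level less than $t\le(l+1)h_j$. By (b), no block $(j,l')$ with $l'\ge l+2$ is open at them. The block is therefore masked wherever they reveal it, and each reveals only one of its slots. There are thus at least $M_j/3$ of them. By (b) again, their levels exceed $(l-1)h_j\ge t-2h_j$. □

### 6.3 Execution Time

Attach iid durations to the elements of a layered order $P$, other than the greatest one. Let $W(P)$ be the larger of two quantities: the greatest total duration of a chain, and the sum of all durations divided by $k$.

**Proposition 12.** *Suppose that, for all good $u$ and all large $D$, a reproducible algorithm reaches $\mathbb E\|\nabla F(\hat\theta)\|^2\le(\eta/64)^2$ in expected time at most $\mathcal T$. Then for every $t^*\ge8\mathcal T$,*

$$\mathcal T\ge\frac12\inf_{P\text{ layered}}\mathbb E\min\{W(P),t^*\}.$$

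*Proof.* Fix $\delta\le1/16$ and $m>1+(N+1)^2/\delta$, and take $D$ as in Lemma 9. Let $I_r$ be the set of runs among $1,\dots,r$ that stop by $t^*$.

Let $\mathcal E$ be the event that $u$ is good and run 1 stops by $t^*$ with $\|\nabla F\|<\eta/32$. By Markov's inequality, $\Pr(\mathcal E)\ge5/8-\delta$.

On $\mathcal E$, the relations $\prec_{I_r}$ decrease with $r$, and the first contains at most $(N+1)^2$ pairs. Hence there is a deterministic $r\ge2$ such that

$$\Pr\big(\mathcal E\text{ and }\prec_{I_r}\ne\prec_{I_{r-1}}\big)\le\delta.$$

Let $P$ be the order formed by the output and its predecessors in $V_{I_{r-1}}$. Let $\mathcal E'$ be the event that $\mathcal E$ holds and $P$ is layered. By Lemmas 9 and 11, $\Pr(\mathcal E')\ge1/2$.

Both $P$ and $\mathcal E'$ are independent of the durations of run $r$. The requests in $P$ have distinct indices, so these durations are iid on $P$.

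On $\mathcal E'$, outside an event of probability $\delta$, run $r$ either misses the deadline or respects every relation of $P$. In both cases it lasts at least $\min\{W(P),t^*\}$. Since run $r$ has the law of a run on iid data,

$$\mathcal T\ge\frac12\inf_P\mathbb E\min\{W(P),t^*\}-\delta t^*.$$

Finally, $\delta$ is arbitrarily small. □

**Theorem 13.** *Under (1),*

$$\mathcal T_{\rm rep}(\mathcal C)\ge c\frac{L\Delta}\varepsilon\Big(\frac{\bar\tau B}k+\mathrm{Max}(B)\Big),\qquad\mathcal T_{\rm rep}(\mathcal C')\ge c\frac{L\Delta}\varepsilon\Big(\frac{\bar\tau\sqrt B}k+\mathrm{Rms}(B)\Big).$$

*Proof.* **Rescaling.** Let $L_0$ be the constant of Lemma 8 for the relevant assumption, (A1) or (A1'), and put $\gamma=64\sqrt\varepsilon/\eta$. Replace $f(a;\theta)$ by $(\gamma^2L_0/L)\,f\big(a;L\theta/(\gamma L_0)\big)$. Accuracy $\varepsilon$ then corresponds to the accuracy in Proposition 12. The new problem belongs to the class provided that

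$$T\le\frac{cL\Delta}{\varepsilon L_0},\qquad\sum_je_jM_j\le cB.$$

Choose $H=2^J$ such that $b=H^2\asymp B$ and $3b$ is below the second bound.

**One scale.** Take a single scale with $h=1$ and $M=3b$. In a layered order, every element of level $t\ge1$ then has $b$ predecessors of level $t-1$.

Start at the top and repeatedly move to the slowest of $b$ such predecessors. The sets examined are disjoint, so the duration of the resulting chain is a sum of $T$ independent maxima of $b$ durations. The order also contains at least $Tb$ requests. Letting $t^*\to\infty$ in Proposition 12 gives

$$\mathcal T\ge\frac T4\Big(\frac{\bar\tau b}k+\mathrm{Max}(b)\Big).\tag{9}$$

For $\mathcal C$ we take $T\asymp L\Delta/\varepsilon$, which proves the first bound.

For $\mathcal C'$ we have $L_0\le CH$. We take $T\asymp L\Delta/(\varepsilon H)$, which is possible by (1). Then (9) gives the term $\bar\tau\sqrt B/k$. Put $\kappa=\mathrm{Rms}(b)/4$. If $\mathrm{Max}(b)>\kappa H/2$, then (9) also gives the term $\mathrm{Rms}(B)$. We therefore assume $\mathrm{Max}(b)\le\kappa H/2$.

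**Choosing several scales.** By Markov's inequality, $b$ durations are all below $\kappa H$ with probability at least $1/2$. Considering the events where exactly one of them is not, we get $\mathrm{Max}(b)\ge\frac b2\mathbb E[\tau;\tau\ge\kappa H]$. Splitting the durations at $\kappa$ and $\kappa H$ gives

$$4\kappa\le\kappa+\mathbb E[\tau^2;\kappa\le\tau<\kappa H]^{1/2}+\frac bH\,\mathbb E[\tau;\tau\ge\kappa H].$$

The last term is at most $\kappa$, so $\mathbb E[\tau^2;\kappa\le\tau<\kappa H]\ge4\kappa^2$.

For $0\le j<J$, say that a duration has *type* $j$ if it lies in $[\kappa2^j,\kappa2^{j+1})$, and let $p_j$ be the probability of this type. The last inequality gives $\sum_j4^jp_j\ge1$. Hence the numbers $\tilde e_j=\min\{1,4^jp_j\}$ sum to at least 1.

We use the scales $j$ with $p_j>0$, and set

$$h_j=2^j,\qquad M_j=3\cdot4^j,\qquad e_j=\tilde e_j\Big/\sum_i\tilde e_i\le\tilde e_j.$$

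Now $L_0\le C$, so $T$ can be a multiple of $H$ with $T\asymp L\Delta/\varepsilon$.

**Finding a slow chain.** We walk down a layered order from its top until we reach level 0. At an element of level $t$, go through the scales $j$ given by Definition 10.

- Skip $j$ if it has already been tested at a level below $t+2h_j$.
- Otherwise *test* it: take $4^j$ predecessors with levels in $(t-2h_j,t)$, and ask them one at a time whether their duration has type $j$.

At the first positive answer, *jump* to that predecessor. If no test succeeds, make a *plain step* to a predecessor of level $t-1$.

Consider the candidates of a test of scale $j$. None has been asked about type $j$, because earlier tests of this scale involved only levels above $t$. None has given a positive answer, because the elements that did are the current one or its successors. Conditionally on the past answers, their durations are independent, and each has type $j$ with probability at least $p_j$. The test succeeds with conditional probability at least

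$$1-(1-p_j)^{4^j}\ge\tilde e_j/2\ge e_j/2.$$

Let $n_j$ be the number of tests of scale $j$, and $U$ the number of plain steps. Let $X$ be the sum of $h_j$ over the jumps. We have

$$\mathbb EX\ge\frac12\sum_je_jh_j\,\mathbb En_j,\qquad\frac U2\le\sum_j2e_jh_jn_j,\qquad T\le U+2X.$$

The first inequality follows from the success probability. For the second, at a plain step from level $t$, scales of total weight at least $1/2$ have a test at a level in $[t,t+2h_j)$, and one test serves at most $2h_j$ levels. The third holds because a jump loses fewer than $2h_j$ levels.

Together they give $\mathbb EU\le8\,\mathbb EX$, and so $\mathbb EX\ge T/10$. The visited elements form a chain of duration at least $\kappa X$, and $X\le TH$. For large $t^*$, Proposition 12 gives $\mathcal T\ge\kappa T/20$, which is the remaining term. □

## 7 Performance Comparison

**Theorem 14.** *In the setting of Section 3, and under (1),*

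$$\mathcal T_{\rm rep}(\mathcal C)\asymp\frac{L\Delta}\varepsilon\Big(\frac{\bar\tau B}k+\mathrm{Max}(B)\Big),\qquad\mathcal T_{\rm rep}(\mathcal C')\asymp\frac{L\Delta}\varepsilon\Big(\frac{\bar\tau\sqrt B}k+\mathrm{Rms}(B)\Big).$$

*Moreover, $\mathcal T_{\rm all}(\mathcal C)$ and $\mathcal T_{\rm all}(\mathcal C')$ lie between $c\alpha$ and $C\bar\tau$ times, respectively,*

$$\frac{L\Delta}\varepsilon\Big(\frac Bk+1\Big)\qquad\text{and}\qquad\frac{L\Delta}\varepsilon\Big(\frac{\sqrt B}k+1\Big).$$

*For a fixed law of the durations, the ratio $\mathcal T_{\rm rep}/\mathcal T_{\rm all}$ is therefore bounded uniformly in $k$ and $\varepsilon$:*

- *on $\mathcal C$, if and only if $\tau$ is bounded;*
- *on $\mathcal C'$, if and only if $\mathbb E\tau^2<\infty$.*

*Proof.* The first statement combines Propositions 4 and 7 with Theorem 13.

For the upper bounds on $\mathcal T_{\rm all}$, double every batch in our two algorithms and keep the half that arrives first, as in [4]. The observations kept depend only on the durations, so the convergence bounds are unchanged. The proof of Lemma 3 applies with $\tau_\beta$ equal to the $b$-th smallest of the $2b$ durations of the batch, whose mean is at most $2\bar\tau$. There are at most $4T$ batches, and we take $\kappa=0$.

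For the lower bounds, Lemmas 9 and 11 with $m=1$ do not use reproducibility. As in Proposition 12, a single run contains a layered order with probability at least $1/2$. On the one-scale problem it then lasts at least $\alpha T\max\{1,b/k\}$. We apply this with $b=1$ and with $b\asymp B$, rescaling as before.

Finally, $\mathrm{Max}(B)$ tends to the essential supremum of $\tau$. By Jensen's inequality, the law of large numbers and Fatou's lemma, $\mathrm{Rms}(B)$ is at most $(\mathbb E\tau^2)^{1/2}\in(0,\infty]$ and tends to this value. Taking $k\ge B$ shows that the two conditions are necessary. □

**Remark 15.** For the uniform durations of [1], the ratio is bounded on both classes. For shifted exponential durations and $k\ge B$, it has order $\log B$ on $\mathcal C$ and is bounded on $\mathcal C'$.

For Pareto durations of index $p>1$ and $k\ge B$, it has order $B^{1/p}$ on $\mathcal C$. On $\mathcal C'$ it has order $1$, $\sqrt{\log B}$ or $B^{1/p-1/2}$, according as $p>2$, $p=2$ or $p<2$.

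## 8 Conclusion

We have determined the runtime of reproducible one-pass optimization for every law of the durations allowed in Section 3. When only the objective is smooth, a barrier with a work queue is already optimal in the worst case, and no pipeline gains more than a constant factor. When the gradients are Lipschitz in mean square, pipelining replaces the maximum of the durations by their root mean square, and no further gain is possible.

The results concern orders of magnitude, and the constants of Algorithm 1 are not tuned for practice. The lower bounds do not cover fixed dimension, or systems that can send a slow observation to a second worker. For requests with several points, we do not know whether they remain true when reproducibility is required only on tables that come from a data set.

## A Mathematical Tools

### Computational Results

**Lemma 16.** *Under (A1), the iteration (2) satisfies*

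$$\sum_{t=1}^T\|\nabla F(\theta_{t-1})\|^2\le4L\Delta+\sum_{t=1}^T\|v_t-\nabla F(\theta_{t-1})\|^2-2L^2\sum_{t=1}^T\|\theta_t-\theta_{t-1}\|^2.$$

*Proof.* With $g=\nabla F(\theta_{t-1})$, smoothness gives

$$4L\big(F(\theta_t)-F(\theta_{t-1})\big)\le-2\langle g,v_t\rangle+\tfrac12\|v_t\|^2=\|v_t-g\|^2-\|g\|^2-\tfrac12\|v_t\|^2.$$

Sum over $t$. □

**Lemma 17.** *Let $G$ be a sequence in a Hilbert space with finitely many nonzero increments, and let $E_h(s)=G(s)-2G(s-h)+G(s-2h)$. Then*

$$\sum_{h=1,2,4,\dots}\ \sum_{s\in h\mathbb Z}\frac{\|E_h(s)\|^2}h\le24\sum_t\|G(t)-G(t-1)\|^2.$$

*Proof.* It suffices to treat real sequences. The number $E_h(s)/\sqrt h$ is the inner product of the increment sequence with

$$\psi_{h,s}=h^{-1/2}\big(\mathbf 1_{(s-h,s]}-\mathbf 1_{(s-2h,s-h]}\big).$$

We bound the absolute row sums of the Gram matrix of these vectors. Entries with the same $h$ contribute 4.

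For $h<h'$, the product $\langle\psi_{h,s},\psi_{h',s'}\rangle$ equals $\sqrt h$ times the jump of $\psi_{h',s'}$ at $s-h$. The three jumps of $\psi_{h',s'}$ have sizes $1,2,1$, divided by $\sqrt{h'}$. Summing over $s$, or over $s'$, therefore gives at most $4\sqrt{h/h'}$.

Every row sum is thus at most $4+8\sum_{i\ge1}2^{-i/2}<24$. This bounds the operator norm of the Gram matrix and proves the inequality. □

**Lemma 18.** *If $\kappa=\mathrm{Rms}(H^2)$, then $\mathbb E[\tau\min\{\tau,\kappa H\}]\le2\kappa^2$.*

*Proof.* Let $S=\sum_{n\le H^2}\tau_n^2$, so that $\mathbb E\sqrt S=\kappa H$. By symmetry and Jensen's inequality,

$$\kappa H=H^2\,\mathbb E\frac{\tau_1^2}{\sqrt S}\ge H^2\,\mathbb E\frac{\tau_1^2}{\tau_1+\sqrt{S-\tau_1^2}}\ge H^2\,\mathbb E\frac{\tau^2}{\tau+\kappa H}\ge\frac H{2\kappa}\,\mathbb E[\tau\min\{\tau,\kappa H\}].\qquad\square$$

### Agreement Without a Common Observation

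We use the geometric Brascamp–Lieb inequality [22] in its Gaussian form. Let $\Pi_r$ be orthogonal projections with $\sum_rc_r\Pi_r=I$ and $c_r>0$. If $w$ is a standard Gaussian vector and the event $A_r$ is determined by $\Pi_rw$, then

$$\Pr\Big(\bigcap_rA_r\Big)\le\prod_r\Pr(A_r)^{c_r}.$$

This also holds when $\sum_rc_r\Pi_r\preceq I$, by completing the sum with rank-one projections and sure events.

**Lemma 19.** *Let $u,z_1,\dots,z_n$ be iid $\mathcal N(0,I_D/D)$, and let $y_e=u+\chi z_e$ with $\chi>0$. Let $S_1,\dots,S_m\subseteq\{1,\dots,n\}$ have empty intersection. Suppose $X_r$ is a function of $(y_e)_{e\in S_r}$ with values in a countable subset of the ball of radius $2R$. Then, with $\gamma=\chi^2/(n+\chi^2)$,*

$$\Pr\big(X_1=\dots=X_m,\ |\langle u,X_1\rangle|>1/18\big)\le\big(2e^{-cD/R^2}\big)^{\gamma/m}.$$

*Proof.* Let $\Sigma=\mathbf 1\mathbf 1^\top+\chi^2I_n$. The matrix with rows $y_e$ can be written $D^{-1/2}\Sigma^{1/2}w$, where $w$ is a standard Gaussian matrix. Let $\Pi_r$ project on the span of the columns of $\Sigma^{1/2}$ indexed by $S_r$. Then $X_r$ is a function of $\Pi_rw$.

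For $x=\Sigma^{1/2}v$, we have $\|x-\Pi_rx\|^2\ge\chi^2\sum_{e\notin S_r}v_e^2$. Every index is missing from some $S_r$, so

$$\sum_r\|x-\Pi_rx\|^2\ge\chi^2\|v\|^2\ge\gamma\|x\|^2.$$

Thus $\sum_r\Pi_r\preceq(m-\gamma)I$.

Let $p_x=\Pr(X_1=\dots=X_m=x)$. The Brascamp–Lieb inequality with $c_r=1/(m-\gamma)$ gives

$$p_x^{1-\gamma/m}\le\prod_r\Pr(X_r=x)^{1/m}\le\frac1m\sum_r\Pr(X_r=x).$$

Hence $\sum_xp_x^{1-\gamma/m}\le1$. For each fixed $x$, we have $\Pr(|\langle u,x\rangle|>1/18)\le q:=2e^{-cD/R^2}$. The probability in the statement is therefore at most

$$\sum_x\min\{p_x,q\}\le q^{\gamma/m}\sum_xp_x^{1-\gamma/m}\le q^{\gamma/m}.\qquad\square$$
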